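\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sset}{\mathcal{S}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Regret of Reference-Tracking Microgrid Dispatch\\ Against Perfect Foresight: A Swing-Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of errors in a state-of-charge (SoC) reference, measured against multi-period dispatch with perfect foresight. We allow arbitrary convex stage problems that couple any number of generalized energy storages (GES), and assume that curtailing a unit at its SoC limits has a bounded marginal cost. Let $n(\delta)$ count the swings of a unit's reference error that exceed $\delta$, and let $N$ count the deep half-cycles of its reference. The governing quantity is $\R=\int_0^\infty\min\{n(\delta),\sqrt{Nn(\delta)}\}\,d\delta$. We propose a hysteretic opportunity-cost policy that needs no information about the errors. If the current interval is observed, self-discharge is absent, and $\R\le N$, its regret is $O(1+\R)$ per unit, whatever the horizon. For two or more units and long horizons, we prove a lower bound of order $\R$ per unit for every such even-valued bound on the swing counts. It holds even if the hindsight opportunity cost is known. When decisions precede observation, the upper bound acquires only the usual path-length term of online convex optimization (OCO) for Lipschitz costs. Under bounded multipliers, it also bounds hard constraint violation. As an application, suppose that the root-mean-square error is a fraction $a\le1/2$ of capacity and at least one interval's charge. With the current interval observed, the worst-case long-run regret per unit of rated throughput is then $\Theta(\sqrt a)$ for two or more units. For one unit and a known uniform error bound $a$, it is $O(a\log(1/a))$.
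\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lp{6.2cm}@{}}
$s\in\Sset$, $t\le T$ & GES unit, dispatch interval\\
$x_t$, $F_t$ & Dispatch decision, stage cost\\
$E$, $\hat E$, $E^*$ & Actual, reference, and comparator SoC\\
$e$, $n(\delta)$ & Reference error $\hat E-E^*$, its swing count\\
$\varepsilon$, $\Lambda$ & Self-discharge rate, marginal curtailment cost\\
$\lambda$, $\gamma$ & Normalized opportunity cost, headroom\\
$\Delta v_t$, $\med$ & Increment $v_t-v_{t-1}$, median
\end{tabular}

\section{Introduction}

\IEEEPARstart{S}{torage} links the dispatch intervals of a microgrid, so a good decision now depends on prices and loads that are not yet known. Huang \emph{et al.}~\cite{huang} address this without forecasts. They solve historical days in hindsight, form references for the SoC and the opportunity cost by kernel regression, and track these references with an OCO algorithm. Their simulated cost is about 4.6\% above that of perfect foresight. Qi, Baker, and Xu~\cite{qi} analyze a related scheme for long-duration storage, with a training set and a tracking penalty that grow with the horizon.

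One class of guarantees for storage restricts the inputs or the benchmark. Lyapunov optimization~\cite{qin} and scenario-based trading~\cite{stars} have been analyzed under stochastic inputs. Online control~\cite{asgari} admits adversarial inputs, but competes with a fixed policy.

A second class concerns budget pacing. Stradi \emph{et al.}~\cite{stradi} compete with benchmarks that follow a spending plan, exactly or up to a sublinear error. The work closest to ours is that of Braverman \emph{et al.}~\cite{emd}, continued in~\cite{pacing}. For one non-rechargeable budget, \cite{emd} incurs a term $O(\sqrt D)$ against benchmarks within a known earth mover's distance $D$ of a paced schedule. The storage analogue of $D$ is the summed absolute reference error. Two questions remain for the dispatch problem.

\begin{enumerate}
\item \textbf{Performance against the true benchmark.} The regret in~\cite{huang} refers to the tracking objective, which contains the learned references. It does not bound the excess operating cost over multi-period dispatch. In the reported experiments, rigid tracking costs more than no tracking.
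\item \textbf{The cost of reference errors.} A causal reference generally remains inexact even with unlimited training data. The results above do not identify which errors a controller can absorb, or how much any controller must lose from a given pattern of errors.
\end{enumerate}

\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\caption{Guarantees for Following a Reference or Plan}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Resources & Benchmark & Error measure\\
\midrule
\cite{huang} & GES fleet & Tracking objective & None\\
\cite{stradi} & Budgets & Near the plan & Deviation from plan\\
\cite{emd} & One budget & Near pacing & Summed absolute error\\
Here & GES fleet & Any feasible schedule & Swing counts\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} places this paper among these results. We make three contributions.

\begin{enumerate}
\item \textbf{Dispatch Framework:} We replace the tracking penalty by an opportunity cost with hysteresis. Its regret against every feasible multi-period schedule is bounded through the swing counts of the reference error (Theorem~\ref{upper}). The model includes conversion losses, self-discharge, and time-varying SoC limits.
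\item \textbf{Fundamental Limit:} For two or more units without self-discharge, with the current interval observed, we determine the minimax regret up to an absolute constant (Theorem~\ref{minimax}). The result holds separately for each even-valued bound on the swing counts with $\R\le N$, and has no logarithmic gap.
\item \textbf{Effect of Coupling:} In the same setting, errors of size $a$, at least one interval's charge, cost order $\sqrt a$ for two units (Corollary~\ref{rmse}). A known uniform bound $a$ costs at most order $a\log(1/a)$ for one unit (Theorem~\ref{single}).
\end{enumerate}

Several tools are borrowed. The play operator and its relation to rainflow counting are classical~\cite{brokate}. Trading with this operator is spread-based market making~\cite{kearns}, and Abernethy and Kale~\cite{kale} learn the spread online. That a rough price path yields a sure profit is an idea we take from Vovk~\cite{vovk}. Our weight update adapts multi-scale online learning~\cite{bubeck}. Lemma~\ref{pairing} is an inequality of Young type~\cite{young,lochowski}, and random-walk prices also drive the lower bound in~\cite{emd}.

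Section~\ref{formulation} states the model, and Section~\ref{method} presents the policy and its guarantees. Section~\ref{cases} evaluates them in analytical cases, and Section~\ref{conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}\label{formulation}

\subsection{Oracle Multi-Period Economic Dispatch}

Given $T\ge2$ and an admissible initial SoC, the oracle multi-period economic dispatch (OED) is
\begin{subequations}\label{OED}
\begin{align}
\min\ &\textstyle\sum_{t=1}^TF_t(x_t)\quad\text{s.t. }x_t\in X_t,\\
&E_{s,t}=(1-\varepsilon_s)E_{s,t-1}+b_{s,t}(x_t),\label{dynamics}\\
&\underline E_{s,t}\le E_{s,t}\le\overline E_{s,t}.\label{limits}
\end{align}
\end{subequations}
Here $X_t$ is compact and convex, $F_t$ is continuous and convex, and $\varepsilon_s\in[0,1]$. The affine map $b_{s,t}$ accounts for charging, discharging, efficiencies, and baseline consumption. Convex power flow constraints may be placed in $X_t$ or penalized in $F_t$. We assume that~\eqref{OED} is feasible, and scale each unit's energy so that $\overline E_{s,t}-\underline E_{s,t}\ge1$ for all $t$.

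For a feasible comparator $(x^*,E^*)$, let
\[
\mathrm{Regret}=\textstyle\sum_t[F_t(x_t)-F_t(x_t^*)],\quad P_x=\sum_{t\ge2}\|\Delta x^*_t\|.
\]
The comparator may be the optimum of~\eqref{OED}, with or without a terminal SoC condition. As in~\cite{huang}, the online policy has no terminal condition.

\subsection{Decision Patterns and Assumptions}

In the \emph{1-lookahead} pattern, the data of interval $t$ are seen before $x_t$ is chosen. In the \emph{0-lookahead} pattern, $F_t$ is revealed only afterwards. Future data are never seen, and no probabilistic model is assumed.

\begin{assumption}[Curtailment]\label{curtail}
There are known constants $\Lambda_s>0$ with the following property. For any admissible $E_{t-1}$ and any request $\tilde x\in X_t$, let $c_s$ be the distance from $(1-\varepsilon_s)E_{s,t-1}+b_{s,t}(\tilde x)$ to the interval~\eqref{limits}. Then some $x\in X_t$ takes every unit to the nearest point of that interval, and $F_t(x)\le F_t(\tilde x)+\sum_s\Lambda_sc_s$.
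\end{assumption}

This holds, for example, if $X_t$ is the box of device limits, $F_t$ is Lipschitz, and each unit has enough power to remain within~\eqref{limits}.

\begin{assumption}[For 0-lookahead only]\label{oco}
The set $X_t=X$ is fixed and has diameter at most $W$. The functions $F_t-\sum_s\Lambda_s\lambda_sb_{s,t}$ with $|\lambda_s|\le1$ have subgradients of norm at most a known $J$. Curtailment can be carried out without knowing $F_t$.
\end{assumption}

We call a unit \emph{standard, with power rating $p$}, if $\varepsilon_s=0$, its limits are $[0,1]$, $\Lambda_s=1$, and $|b_{s,t}|\le p$ on $X_t$.

\subsection{References and Swing Counts}

We omit $s$ when discussing one unit. Before acting in interval $t$, the policy receives a reference $\hat E_t\in[\underline E_t,\overline E_t]$, with $\hat E_0=E_0$. It may come from kernel regression or from any other method.

Set $o_0=-1$, and record the limit most recently approached:
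\begin{equation}\label{relay}
o_t=\begin{cases}+1,&\hat E_t>\overline E_t-1/4,\\-1,&\hat E_t<\underline E_t+1/4,\\o_{t-1},&\text{otherwise.}\end{cases}
\end{equation}
Let $\nu_t=\mathbf 1\{o_t\ne o_{t-1}\}+\varepsilon$ and $N=\max\{1,\sum_t\nu_t\}$. Without self-discharge, $N$ counts the deep half-cycles of the reference.

The reference error is $e_t=\hat E_t-E^*_t$, so $e_0=0$. Its \emph{swing count} $n(\delta)$ is the largest $m$ for which there are times $0\le t_0<\dots<t_m\le T$ such that the differences $e_{t_i}-e_{t_{i-1}}$ alternate in sign and exceed $\delta$ in magnitude. Define
\begin{equation}\label{R}
\R=\int_0^\infty\min\bigl\{n(\delta),\sqrt{Nn(\delta)}\bigr\}\,d\delta.
\end{equation}
Thus the $N$ deepest swings count in full. For $i>N$, the $i$th deepest swing is discounted by a factor of order $\sqrt{N/i}$. The duration of a swing plays no role.

\section{Hysteretic Reference-Tracking Framework}\label{method}

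\subsection{Motivation and Dispatch Framework}

Suppose that stored energy is priced at $\Lambda\lambda_t$ in each single-period dispatch. The cost of reference errors is then controlled by $\Lambda\sum_t\lambda_t\Delta e_t$, which can be large only if $\lambda_t$ oscillates. An oscillating price is also an arbitrage opportunity. We therefore withhold some headroom from the reference and trade it at the price $\lambda_t$. The trading revenue offsets the cost of the errors, while the headroom itself costs money once per deep half-cycle. Balancing these effects gives~\eqref{R}.

\subsection{Online Stage: Opportunity Cost Curves}

Each unit keeps $K=\lceil\frac12\log_2T\rceil$ experts, with half-spreads $w_k=2^{-k}$ for $1\le k\le K$. Expert $k$ has a state $z_t^k$ and a weight $q_t^k$. For $\lambda\in[-1,1]$, define
\begin{subequations}\label{curve}
\begin{align}
z_t^k(\lambda)&=\med\{\lambda-w_k,\ z_{t-1}^k,\ \lambda+w_k\},\\
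S_t(\lambda)&=\hat E_t-\gamma_t\Bigl(o_t+\sum\nolimits_kq_t^kz_t^k(\lambda)\Bigr).
\end{align}
\end{subequations}
The target SoC $S_t(\lambda)$ is continuous and nonincreasing in $\lambda$. We will have $|z_t^k(\lambda)|\le1$, $\sum_kq^k_t=1$, and $\gamma_t\le1/8$. By~\eqref{relay}, the target therefore always satisfies~\eqref{limits}.

Once $\lambda_t$ is chosen, put $z_t^k=z_t^k(\lambda_t)$ and $S_t=S_t(\lambda_t)$. Let $\alpha_t^k=w_k|\Delta z_t^k|$, $r_t=\sum_kq_t^k\alpha_t^k$, and $\beta=1/32$. Then update
\begin{subequations}\label{update}
\begin{align}
q_{t+1}^k&=q_t^k\exp\bigl(\beta(\alpha_t^k-\mu_t)/w_k\bigr),\label{qupdate}\\
\gamma_{t+1}&=\min\bigl\{1/8,\ \gamma_t\exp(\beta(r_t-8\nu_t))\bigr\},\label{gupdate}
\end{align}
\end{subequations}
where $\mu_t\ge0$ is the unique number that makes the new weights sum to one.

\subsection{Online Stage: Real-Time Control Policy}

For $x\in X_t$ and $\lambda\in[-1,1]^{\Sset}$, let
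\begin{multline}\label{saddle}
\mathcal L_t(x,\lambda)=F_t(x)+\sum_s\Lambda_s\Bigl[\int_0^{\lambda_s}S_{s,t}(v)\,dv\\
-\lambda_s\bigl((1-\varepsilon_s)S_{s,t-1}+b_{s,t}(x)\bigr)\Bigr].
\end{multline}
This function is continuous, convex in $x$, and concave in $\lambda$, so it has a saddle point. With 1-lookahead, $(\tilde x_t,\lambda_t)$ is such a point. Finding it is a single-period convex dispatch problem.

With 0-lookahead, an OCO algorithm chooses $\tilde x_t$, and $\lambda_t$ maximizes $\mathcal L_t(\tilde x_t,\cdot)$. The OCO algorithm then receives the loss
\begin{equation}\label{loss}
G_t(x)=F_t(x)-\textstyle\sum_s\Lambda_s\lambda_{s,t}b_{s,t}(x).
\end{equation}
We use the deterministic algorithm Ader with linearized losses~\cite{ader}. On a convex set of diameter $W$, with convex losses whose subgradients are bounded by $J$, its regret against every sequence of path length $P_x$ is $O(J\sqrt{TW(W+P_x)})$. Algorithm~\ref{alg} collects the steps.

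\begin{algorithm}[t]
\caption{Hysteretic reference tracking}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} For each unit, set $S_0=E_0$, $z_0^k=0$, $q_1^k=w_k/\sum_jw_j$, and $\gamma_1\in(0,1/8]$.
\FOR{$t=1,\dots,T$}
\STATE Receive the references and form~\eqref{relay} and~\eqref{curve}.
\STATE Obtain $(\tilde x_t,\lambda_t)$ from~\eqref{saddle}, using Ader for $\tilde x_t$ in the 0-lookahead pattern.
\STATE Curtail $\tilde x_t$ as in Assumption~\ref{curtail} and apply the result $x_t$.
\STATE Update the weights and the headroom by~\eqref{update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Against Perfect Foresight]\label{upper}
Under Assumption~\ref{curtail}, Algorithm~\ref{alg} with $\gamma_1=1/8$ respects all SoC limits. Simultaneously for every feasible comparator of~\eqref{OED},
\begin{multline}\label{main}
\mathrm{Regret}\le\mathrm{Reg}_{\mathrm{OCO}}\\
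+\sum_s\Lambda_s\Bigl(15\R_s+\frac{80\R_s^2}{N_s}+5+\varepsilon_s\sum_t|e_{s,t}|\Bigr).
\end{multline}
With 1-lookahead, $\mathrm{Reg}_{\mathrm{OCO}}=0$. With 0-lookahead and Assumption~\ref{oco}, $\mathrm{Reg}_{\mathrm{OCO}}=O(J\sqrt{TW(W+P_x)})$.
\end{theorem}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The next result shows that~\eqref{R} is the correct measure of error. Its swing bounds are even because an error that appears and is later corrected makes two swings.

\begin{theorem}[Minimax Regret]\label{minimax}
Fix $p>0$, an integer $N\ge1$, and a bounded nonincreasing function $\bar n:(0,\infty)\to\{0,2,4,\dots\}$ that vanishes on $(2,\infty)$. Let $\bar\R$ be~\eqref{R} evaluated at $\bar n$, and suppose that $0<\bar\R\le N$. Consider all instances satisfying Assumption~\ref{curtail} with $|\Sset|\ge2$ standard units such that $N_s\le N$ and, for some optimal solution of~\eqref{OED}, $n_s\le\bar n$ for every $s$. For all sufficiently large $T$,
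\begin{equation}\label{tight}
\frac{\lfloor|\Sset|/2\rfloor}{1280}\,\bar\R\ \le\ \inf_{\mathrm{policy}}\ \sup_{\mathrm{instance}}\mathbb E[\mathrm{Regret}]\ \le\ 85\,|\Sset|\,\bar\R.
\end{equation}
Here the comparator is optimal, and the infimum is over feasible, possibly randomized, 1-lookahead policies. Algorithm~\ref{alg} with $\gamma_1=\bar\R/(8N)$ attains the upper bound.
\end{theorem}
\begin{proof}See Appendices~\ref{appA} and~\ref{appB}.\end{proof}

\begin{remark}
The lower bound uses pairs of units on one bus, a constant import price, and free disposal of surplus power. One unit of each pair has a time-varying conversion factor, as a heat pump does. Zero is an optimal multiplier of~\eqref{dynamics} in all these instances. Hence revealing the hindsight opportunity cost does not improve the worst-case rate, although it may help on particular data.
\end{remark}

\subsection{Extensions of the Framework}

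\subsubsection{Hard Grid Constraints}
Let $f_t$ be the operating cost, let $h_t(x)\le0$ be convex grid constraints, and set $\mathrm{Vio}=\sum_t\|[h_t(x_t)]_+\|$. Suppose that $x^*$ solves the OED with these costs and constraints, and that the constraints $h_t\le0$ have Lagrange multipliers of norm at most a known $\Gamma>0$.

\begin{corollary}
If the assumptions of Theorem~\ref{upper} hold for $F_t=f_t+2\Gamma\|[h_t]_+\|$, then both $\sum_t[f_t(x_t)-f_t(x^*_t)]$ and $\Gamma\,\mathrm{Vio}$ are at most the right side of~\eqref{main}.
\end{corollary}
\begin{proof}
Write $C=\sum_t[f_t(x_t)-f_t(x_t^*)]$. Theorem~\ref{upper} bounds $C+2\Gamma\,\mathrm{Vio}$. The online schedule satisfies~\eqref{dynamics}--\eqref{limits}, so the multiplier inequality gives $C\ge-\Gamma\,\mathrm{Vio}$.
\end{proof}

With 0-lookahead, some restriction on temporal variation is necessary. On $X=[-1,1]$, the constraints $h_t(x)=|x-\zeta_t|$ with independent fair signs $\zeta_t$ force $\mathbb E[\mathrm{Vio}]=T$. The violation bound in~\cite{huang}, which does not involve $P_x$, therefore needs an additional hypothesis.

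\subsubsection{A Single Unit}
With one unit, a persistent drift away from the reference reveals whether the opportunity cost is too high or too low. A different policy can exploit this by searching for the correct value.

\begin{theorem}[Near-Linear Regret for One Unit]\label{single}
Consider one standard unit under Assumption~\ref{curtail}. Suppose that $|e_t|\le a$ for all $t$, relative to an optimal solution of~\eqref{OED}, where $a\in(0,1/2]$ is known. Then a deterministic, feasible 1-lookahead policy achieves
\[
\mathrm{Regret}=O\bigl((1+pT)\,a\log(1/a)\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\section{Case Study}\label{cases}

\subsection{Setups}
The cases below are analytical. They use standard units, Assumption~\ref{curtail}, and 1-lookahead. The natural scale for regret is the rated throughput $pT$ of a unit.

\subsection{References with a Given Root-Mean-Square Error}
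Given a raw reference $\tilde E_t\in[0,1]$, we supply Algorithm~\ref{alg} with its rate-limited version
\begin{equation}\label{limit}
\hat E_t=\med\{\hat E_{t-1}-p,\ \tilde E_t,\ \hat E_{t-1}+p\}.
\end{equation}

\begin{corollary}\label{rmse}
Let $p\le a\le1/2$ and $pT\ge8$. Suppose that each raw reference has root-mean-square error at most $a$ relative to an optimal solution. Then Algorithm~\ref{alg} with $\gamma_1=1/8$ has regret $O(|\Sset|(1+pT\sqrt a))$. If $|\Sset|\ge2$, every feasible policy has expected regret $\Omega(|\Sset|\,pT\sqrt a)$ on some instance, even one whose errors never exceed $a$.
\end{corollary}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

In this range, halving the worst-case long-run regret of a fleet takes a reference that is on the order of four times as accurate. Theorem~\ref{single} shows that, for uniformly bounded errors, the square root is caused by coupling between units.

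\subsection{Sensitivity to the Smoothness of the Error}
Suppose that $|e_t|\le a$ and $\sum_t|\Delta e_t-\Delta e_{t-1}|\le V$, with $\Delta e_0=0$. A swing deeper than $\delta$ that lasts $T_i$ intervals contains an increment of the same sign and of size above $\delta/T_i$. Hence $V\ge\delta\sum_i1/T_i\ge\delta\,n(\delta)^2/T$. Integrating over $\delta\le2a$ gives
\[
\R\le3\sqrt N\,(TV)^{1/4}a^{3/4}.
\]
Algorithm~\ref{alg} benefits from this smoothness without retuning.

\subsection{Comparison with Quadratic Tracking}
No fixed quadratic penalty satisfies a bound like~\eqref{main}. Take one unit with $X_t=[-1,1]$, $b_t(x)=x$, $F_t(x)=c_tx$, and $\hat E_t=1/2$. With a constant opportunity cost and any penalty coefficient $\varphi>0$, quadratic tracking gives $E_t=\Phi(c_t)$ for a fixed function $\Phi$ with values in $[0,1]$.

Let $1/a\ge2$ be an integer. Let $c_t$ travel from $0$ to $1$ and back in steps of $a/2$, and repeat this $m=a^{-2}$ times. The profit $\sum_t(c_{t+1}-c_t)E_t$ telescopes to $\frac{ma}2(\Phi(0)-\Phi(1))\le\frac{ma}2$. The feasible comparator that buys $a$ at price $0$ and sells it at price $1$ earns $ma$, and has $N=1$ and $\R=\sqrt2$. Against this comparator, quadratic tracking has regret at least $1/(2a)$, whereas Algorithm~\ref{alg} has regret $O(1)$.

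\section{Conclusion}\label{conclusion}

The swing integral~\eqref{R} controls the regret of reference tracking against perfect foresight, and a hysteretic opportunity cost achieves this control without knowing the errors. In the setting of Theorem~\ref{minimax}, no policy improves on it by more than a constant factor. This suggests evaluating learned references by the swings of their errors as well as by their size.

The constants are not optimized, and we report no simulations. We have not determined the exact rate for one unit, or proved lower bounds for the self-discharge and 0-lookahead terms. Our lower bound uses a time-varying conversion factor, so narrower network models may admit smaller regret.

\appendix

\subsection{Proof of the upper bounds}\label{appA}

For each unit, define the mismatch
\[
\sigma_t=(1-\varepsilon)S_{t-1}+b_t(\tilde x_t)-S_t.
\]

\begin{lemma}\label{clip}
For any requests $\tilde x_t\in X_t$ and any targets $S_t$ within~\eqref{limits} with $S_0=E_0$, successive curtailment gives
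\[
\textstyle\sum_tF_t(x_t)\le\sum_tF_t(\tilde x_t)+\sum_s\Lambda_s\sum_t|\sigma_{s,t}|.
\]
\end{lemma}
\begin{proof}
The curtailed SoC $E_t$ lies between $S_t$ and $(1-\varepsilon)E_{t-1}+b_t(\tilde x_t)$. The curtailed amount $c_t$ thus satisfies
\[
c_t+|E_t-S_t|\le|E_{t-1}-S_{t-1}|+|\sigma_t|.
\]
Sum over $t$ and apply Assumption~\ref{curtail}.
\end{proof}

Now fix a unit. Put $\lambda_0=0$ and $A=\max_k\sum_t\alpha_t^k$. The next two lemmas bound the cost of the errors and the revenue of the headroom in terms of $A$.

\begin{lemma}\label{pairing}
For every $Q\ge\max\{1,A\}$,
\[
\sum_t\lambda_t\Delta e_t\le4\int_0^\infty\min\{n(\delta),\sqrt{Qn(\delta)}\}\,d\delta.
\]
\end{lemma}
\begin{proof}
Let $\xi_0^\delta=0$ and $\xi_t^\delta=\med\{e_t-\delta,\xi_{t-1}^\delta,e_t+\delta\}$. As a function of $\delta$, $\xi_t^\delta$ is continuous and piecewise linear. It equals $e_t$ at $\delta=0$ and vanishes for large $\delta$.

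Let $g_t^\delta\in\{-1,1\}$ be the direction of the last move of $\xi^\delta$ up to time $t$, with $g_t^\delta=0$ if there was no move. If that move occurred at time $\tau$, then $\xi_t^\delta=e_\tau-\delta g_t^\delta$. Outside a finite set of $\delta$, the times and directions of the moves are locally constant in $\delta$. Therefore $\partial_\delta\xi_t^\delta=-g_t^\delta$, and
\begin{equation}\label{decomp}
e_t=\int_0^\infty g_t^\delta\,d\delta.
\end{equation}

Fix $\delta$, and write $g=g^\delta$ and $n=n(\delta)$. Group the moves of $\xi^\delta$ into maximal runs of one direction. Sampled at time $0$ and at the last move of each run, $e$ has alternating increments larger than $\delta$ in magnitude. So there are at most $n$ runs, and $\sum_t|\Delta g_t|\le2n$.

If $n\le4Q$, then $\sum_t\lambda_t\Delta g_t\le2n\le4\min\{n,\sqrt{Qn}\}$. Otherwise $T^{-1/2}\le\sqrt{Q/n}<1/2$, so some $w_k$ lies between $\frac12\sqrt{Q/n}$ and $\sqrt{Q/n}$. We have $|\lambda_t-z_t^k|\le w_k$ and $\sum_t|\Delta z_t^k|\le Q/w_k$. Summation by parts gives
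\[
\sum_t\lambda_t\Delta g_t\le2nw_k+\frac Q{w_k}+1\le4\sqrt{Qn}.
\]
Integrate over $\delta$ and use~\eqref{decomp}.
\end{proof}

\begin{lemma}\label{revenue}
Let $y_t=\hat E_t-S_t$ and $\Pi=\sum_t\lambda_t(\Delta y_t+\varepsilon y_{t-1})$. For every $\gamma\in(0,\gamma_1]$,
\[
\Pi\ge0.4\gamma A-4\gamma N-35\gamma_1.
\]
\end{lemma}
\begin{proof}
We use $\alpha_t^k\le2w_k\le1$, $r_t\le1$, and $\nu_t\le2$ throughout. Write $Y=\sum_tr_t$.

\emph{Step 1: Trading revenue.} Let $m_t^k=\gamma_tq_t^k$, with $m_0^k=\gamma_0=0$. Then $y_t=\sum_km_t^k(o_t+z_t^k)$. Since $(\lambda_t-z_t^k)\Delta z_t^k=\alpha_t^k$,
\[
\lambda_t\Delta z_t^k\ge\alpha_t^k+\tfrac12\bigl[(z_t^k)^2-(z_{t-1}^k)^2\bigr].
\]
Expand $\Delta y_t$, sum the squares by parts, and use $|y_t|\le2\gamma_t$. This gives
\begin{equation}\label{rev1}
\Pi\ge\sum_t\gamma_t(r_t-2\nu_t)+\sum_{t,k}\Delta m_t^k\,\psi_t(z_{t-1}^k),
\end{equation}
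where $\psi_t(z)=\lambda_t(o_{t-1}+z)-z^2/2$. On $[-1,1]$, the function $\psi_t$ is 2-Lipschitz and $|\psi_t|\le5/2$. Compare $\psi_t(z_{t-1}^k)$ with $\psi_t(\lambda_{t-1})$. The magnitude of the last sum in~\eqref{rev1} is at most
\begin{multline*}
\tfrac52\sum_t|\Delta\gamma_t|+2\sum_{t,k}w_k|\Delta m_t^k|\\
\le5\sum_t[\Delta\gamma_t]_++4\sum_{t,k}w_k[\Delta m_t^k]_+.
\end{multline*}
The inequality holds because these sequences are nonnegative and start at zero. The terms with $t=1$ total at most $7\gamma_1$. For the others,
\[
[\Delta m_{t+1}^k]_+\le q_{t+1}^k[\Delta\gamma_{t+1}]_++\gamma_t[\Delta q_{t+1}^k]_+.
\]
Since $\exp(v)-1\le1.1v$ on $[0,1/16]$, the updates~\eqref{update} give
\[
[\Delta\gamma_{t+1}]_+\le1.1\beta\gamma_tr_t,\quad\sum_kw_k[\Delta q_{t+1}^k]_+\le1.1\beta r_t.
\]
The terms with index $t+1$ therefore total at most $(7+4)(1.1)\beta\gamma_tr_t\le0.4\gamma_tr_t$. Hence
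\begin{equation}\label{rev2}
\Pi\ge\sum_t\gamma_t(0.6r_t-2\nu_t)-7\gamma_1.
\end{equation}

\emph{Step 2: Headroom.} Let $v_t=r_t-8\nu_t$. Then $|\beta v_t|\le1/2$ and $v_t^2\le r_t+128\nu_t$, so
\[
\exp(\beta v_t)-1\le\beta v_t+\beta^2v_t^2\le2\beta(0.6r_t-2\nu_t).
\]
The function $H(u)=u-\gamma\ln u$ is minimized at $\gamma$ and increases beyond it. The truncation in~\eqref{gupdate} thus cannot increase $H$, and
\[
H(\gamma_{t+1})-H(\gamma_t)\le\gamma_t\bigl(\exp(\beta v_t)-1\bigr)-\gamma\beta v_t.
\]
Sum over $t$, and use $H(\gamma_{T+1})\ge H(\gamma)\ge H(\gamma_1)-\gamma_1$. With~\eqref{rev2}, this yields
\begin{equation}\label{rev3}
\Pi\ge\tfrac12\gamma Y-4\gamma N-23\gamma_1.
\end{equation}

\emph{Step 3: Expert weights.} From $q_1^k\ge w_k$ and $q_{T+1}^k\le1$,
\[
\sum_t\alpha_t^k\le\sum_t\mu_t+\frac{w_k}\beta\ln\frac1{w_k}\le\sum_t\mu_t+12.
\]
By~\eqref{qupdate}, $q_t^k\ge q_{t+1}^k(1+\beta(\mu_t-\alpha_t^k)/w_k)$ and $q_{t+1}^k\le1.1q_t^k$. Therefore
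\[
\sum_kw_k(q_t^k-q_{t+1}^k)\ge\beta(\mu_t-1.1r_t).
\]
The left side sums over $t$ to at most $1/2$, so $\sum_t\mu_t\le1.1Y+16$. Hence $A\le1.1Y+28$, and $Y/2\ge0.4A-12$. Substitute this into~\eqref{rev3}.
\end{proof}

We now combine the lemmas. Lemma~\ref{clip} and~\eqref{loss} give
\[
\mathrm{Regret}\le\sum_t[G_t(\tilde x_t)-G_t(x_t^*)]+\sum_s\Lambda_sZ_s,
\]
where, for each unit,
\[
Z=\sum_t\bigl[\lambda_t\bigl(b_t(\tilde x_t)-b_t(x_t^*)\bigr)+|\sigma_t|\bigr].
\]
With 1-lookahead, $\tilde x_t$ minimizes $G_t$, so the first sum is nonpositive. With 0-lookahead, the guarantee of Ader bounds it. That guarantee is deterministic, so $G_t$ may depend on $\tilde x_t$.

In both patterns $\lambda_t$ maximizes $\mathcal L_t(\tilde x_t,\cdot)$, whose partial derivative there is $-\Lambda\sigma_t$. Thus $\lambda_t\sigma_t=-|\sigma_t|$. The dynamics give
\[
b_t(\tilde x_t)-b_t(x_t^*)=\sigma_t+\Delta e_t-\Delta y_t+\varepsilon(e_{t-1}-y_{t-1}),
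\]
and consequently $Z\le\sum_t\lambda_t\Delta e_t-\Pi+\varepsilon\sum_t|e_t|$.

Take $Q=\max\{A,N\}$. The integral in Lemma~\ref{pairing} is at most $\R\sqrt{Q/N}$, and $A\ge Q-N$. For every $\gamma\in(0,\gamma_1]$, Lemmas~\ref{pairing} and~\ref{revenue} now give
\begin{align}
Z-\varepsilon\sum_t|e_t|&\le4\R\sqrt{Q/N}-0.4\gamma Q+5\gamma N+35\gamma_1\notag\\
&\le\frac{10\R^2}{\gamma N}+5\gamma N+35\gamma_1.\label{key}
\end{align}
For $\gamma_1=1/8$, choose $\gamma=\min\{1/8,\R/N\}$, or let $\gamma\downarrow0$ if $\R=0$. This proves Theorem~\ref{upper}.

The derivation of~\eqref{key} remains valid when $N$ and $n$ are replaced by upper bounds. Choosing $\gamma=\gamma_1=\bar\R/(8N)$ makes its right side equal to $85\bar\R$. This proves the upper bound in~\eqref{tight}.\hfill$\square$

\subsection{Proof of the lower bound}\label{appB}

We first treat two units. Let $E_0=(\frac12,\frac12)$, $X_t=[-p,p]^2$, $b_t(x)=x$, and
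\[
F_t(x)=[\ell_t+\langle\pi_t,x\rangle]_+,\qquad\pi_t=(1,\theta_t),\quad\theta_t\in[\tfrac12,1].
\]
Assumption~\ref{curtail} holds with $\Lambda_s=1$. We construct a random feasible trajectory $E^*$ and set the net load to $\ell_t=-\langle\pi_t,\Delta E_t^*\rangle$. Every stage cost of $E^*$ is then zero. So $E^*$ is optimal, and zero is an optimal multiplier of~\eqref{dynamics}.

\emph{Step 1: Scales.} With $|\cdot|$ denoting Lebesgue measure, define for $k\ge0$
\[
\rho_k=\tfrac14\bigl|\{\delta:2^{k+1}\le\bar n(\delta)<2^{k+2}\}\bigr|.
\]
Then $\sum_k\rho_k\le1/2$. Choose $L\ge0$ with $\bar n<2^{L+2}$, so that only the levels $0\le k\le L$ occur. Let $I$ be the power of two with $N/2<I\le N$. Directly from~\eqref{R},
\begin{equation}\label{scales}
\bar\R\le16\sum_k\rho_k\min\{2^k,\sqrt{I2^k}\}.
\end{equation}

\emph{Step 2: Conversion factor.} There are $I$ epochs, each containing $M=2^L$ independent fair coin flips. An epoch starts with $\theta=3/4$. Each flip changes $\theta$ by $\pm\kappa$, where $\kappa=1/(16\sqrt M)$. Once $|\theta-3/4|\ge3/16$, the value is frozen for the rest of the epoch. Thus $\theta\in[1/2,1]$. By Kolmogorov's inequality, freezing has probability at most $1/9$.

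Consider a block of $l$ consecutive flips in one epoch. Let $\theta^-$ and $\theta^+$ be the values before and after it, and let $U$ be its increment without freezing. The fourth-moment bound $\mathbb EU^4\le3(\mathbb EU^2)^2$ gives $\mathbb E|U|\ge\kappa\sqrt{l/3}$. By Cauchy--Schwarz, the freezing event contributes at most $\kappa\sqrt l/3$ to this mean. Hence
\begin{equation}\label{walk}
\mathbb E|\theta^+-\theta^-|\ge\tfrac1{80}\sqrt{l/M}.
\end{equation}

\emph{Step 3: Trajectory and reference.} Level $k$ has $2^k$ blocks. If $2^k\le I$, they are the first $2^k$ epochs. Otherwise, each epoch is cut into $2^k/I$ equal blocks. In both cases $l/M=\min\{1,I/2^k\}$. A block of level $k$ carries the vector
\[
\rho_k\sgn(\theta^+-\theta^-)\,(-\theta^-,1).
\]

Each flip occupies one interval, in which $E^*$ is constant. Before it, $E^*$ ramps linearly by the sum of the vectors of all blocks that start with this flip. After it, a second linear ramp removes the vectors of all blocks that end with this flip. During the epochs, $\hat E=(\frac12,\frac12)$. Since $\sum_k\rho_k\le1/2$, the trajectory $E^*$ stays in $[0,1]^2$. It equals $\hat E$ at the end of each epoch.

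Outside the epochs, $E^*=\hat E$. Between two epochs, unit 2 ramps to $1$ if $\theta<3/4$, and to $0$ otherwise. It waits one interval while $\theta$ is reset to $3/4$, and then ramps back. After the last epoch, both units ramp to $0$ and remain there. All ramps have deterministic lengths that respect the power rating, and $\theta$ is constant during them. The indicator~\eqref{relay} switches at most $I$ times, so $N_s\le N$.

\emph{Step 4: Swing counts.} Suppose that $2^{k+1}\le\bar n(\delta)<2^{k+2}$. In either coordinate, the levels above $k$ contribute at most $\sum_{j>k}\rho_j\le\delta/4$ to the error, because $\bar n$ is nonincreasing. The contribution of the other levels changes only on the $2^{k+1}$ ramps that open or close a block of level $k$, and is monotone on each. Every swing of the error above $\delta$ changes this contribution strictly in the same direction. Therefore $n_s(\delta)\le2^{k+1}\le\bar n(\delta)$. If $\bar n(\delta)=0$, the whole error is at most $\delta/4$ in magnitude, and $n_s(\delta)=0$.

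\emph{Step 5: Cost of an online policy.} On an opening ramp, $\Delta E^*_t$ is orthogonal to $\pi_t$, so $\ell_t=0$. On every other ramp, $\ell_t$ is determined by past flips. Hence all data seen through interval $t$ are functions of the flips made through $t$.

Let $d_t=E_t-E_t^*$. Then
\[
\sum_tF_t(x_t)\ge\sum_t\langle\pi_t,\Delta d_t\rangle=\langle\pi_T,d_T\rangle-\sum_{t\ge2}\Delta\theta_t\,d_{2,t-1}.
\]
The first term is nonnegative because $E_T^*=0$. Each reset also contributes a nonnegative amount: $\theta$ rises only when $E_2^*=1$ and falls only when $E_2^*=0$. At a flip, the online state $E_{t-1}$ and the freezing status are independent of the new coin. So $\mathbb E[\Delta\theta_t(E_{2,t-1}-\frac12)]=0$. Finally,
\[
\sum_{\text{flips}}\Delta\theta_t\bigl(E_{2,t-1}^*-\tfrac12\bigr)=\sum_k\rho_k\sum_{\text{blocks of level }k}|\theta^+-\theta^-|.
\]
By~\eqref{walk} and~\eqref{scales},
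\[
\mathbb E[\mathrm{Regret}]\ge\frac1{80}\sum_k\rho_k\min\{2^k,\sqrt{I2^k}\}\ge\frac{\bar\R}{1280}.
\]

For a larger fleet, use a copy of this instance for each of $\lfloor|\Sset|/2\rfloor$ pairs and add the costs. A leftover unit has no cost and a constant reference. The argument applies to each pair. Some outcome of the coins attains at least the mean, which proves~\eqref{tight}.\hfill$\square$

\subsection{Proof of the bound for one unit}\label{appC}

\emph{Step 1: Hindsight prices.} By Lemma~\ref{clip}, the optimum $(x^*,E^*)$ also minimizes $\sum_t[F_t(x_t)+|\Delta E_t-b_t(x_t)|]$ over $x_t\in X_t$ and $E_t\in[0,1]$. The minimax theorem gives $\lambda^*\in[-1,1]^T$ such that it minimizes
\[
\textstyle\sum_t\bigl[F_t(x_t)+\lambda_t^*(\Delta E_t-b_t(x_t))\bigr].
\]
Thus $x_t^*$ minimizes $F_t-\lambda_t^*b_t$. Moreover, $\lambda^*$ rises only when $E^*=1$ and falls only when $E^*=0$. Travel between these limits takes at least $1/p$ intervals, so the total variation of $\lambda^*$ is at most $2(1+pT)$.

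\emph{Step 2: Policy.} The policy simulates interval $t$ in continuous time, interpolating $\hat E$ linearly. It keeps a price $\lambda$ and an integer $j$, both initially zero, and a target $S$ that starts at $E_0$. It holds a minimizer $x$ of $F_t-\lambda b_t$ over $X_t$ and moves $S$ at rate $b_t(x)$.

An \emph{event} occurs when $S-\hat E$ reaches $3a(j\pm1)$. Then $j$ is replaced by $j\pm1$. If $|j|$ has increased, the price changes by $-\sgn(j)\,a(3/2)^{|j|-1}$. This geometric step rule is related to adaptive delta modulation~\cite{jayant}. The request $\tilde x_t$ is the time average of $x$ over the interval, and is curtailed as in Assumption~\ref{curtail}.

\emph{Step 3: Price variation.} Interpolate $E^*$ linearly as well. Between consecutive events, counting time zero as the first, $S-E^*$ moves by at least $3a-2a=a$ in the direction in which $j$ changes. Its speed is at most $2p$, so at most $2pT/a$ events follow time zero.

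The two minimizing properties imply $(\lambda-\lambda_t^*)(b_t(x)-b_t(x_t^*))\ge0$. Each price cut is therefore preceded, since the previous event, by a time at which $\lambda\ge\lambda_t^*$. Call that $\lambda_t^*$ its \emph{witness}. Each price rise similarly has a witness with $\lambda\le\lambda^*_t$.

Group the price changes into maximal runs of one sign, with total sizes $D_1,\dots,D_m$. Each run starts when $j$ leaves zero. If it contains a change of size $w$, it contains all smaller sizes of the geometric sequence. Hence $D_i\ge3w-2a$, and $w\le D_i/3+a$.

Let $\omega_i$ be the witness of the last change in run $i$, and set $\omega_0=D_0=0$. Run $i$ ends at most $D_i/3+a$ beyond its witness, so
\begin{equation}\label{runs}
\tfrac23D_i-\tfrac13D_{i-1}\le|\omega_i-\omega_{i-1}|+2a.
\end{equation}
The witnesses occur in time order and $m\le2pT/a$. Summing~\eqref{runs} gives
\[
\textstyle\sum_iD_i\le3\bigl(1+2(1+pT)+4pT\bigr)\le18(1+pT).
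\]
The right side of~\eqref{runs} is at most $3$, so $D_i\le9$ by induction. Every price change is then at most $4$, and $|j|\le1+\log_{3/2}(4/a)$. It follows that
\[
|S-E^*|\le B:=a\bigl(7+3\log_{3/2}(4/a)\bigr).
\]

\emph{Step 4: Cost.} Convexity, the minimizing property of $x$, and integration by parts give
\[
\sum_t[F_t(\tilde x_t)-F_t(x_t^*)]\le\int_0^T\lambda\,d(S-E^*)\le2B\sum_iD_i.
\]
The difference $S_t-E_t$ changes only by the curtailed amounts. It increases only when $E_t=1$, to a value at most $B$. It decreases only when $E_t=0$, to a value at least $-B$. It has at most $1+pT$ monotone runs, so curtailment costs at most $2B(1+pT)$. The regret is at most $38B(1+pT)$.\hfill$\square$

\subsection{Proof of the root-mean-square bounds}\label{appD}

For the upper bound, fix a unit and $\delta>0$. Let $\tilde e_t=\tilde E_t-E_t^*$ and $v_t^\pm=[\pm e_t-\delta/4]_+$. If $e_t>e_{t-1}$, then $\Delta\hat E_t>-p$, and~\eqref{limit} implies $\tilde e_t\ge e_t$. The symmetric statement also holds. So $v^+$ or $v^-$ can increase only when $|\tilde e_t|>\delta/4$, and then by at most $2p$. There are at most $T\min\{1,16a^2/\delta^2\}$ such times.

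The total variation of $v^+-v^-$ is at most twice the sum of these increases. Each swing of $e$ above $\delta$ changes $v^+-v^-$ by more than $\delta/2$. Hence
\[
n(\delta)\le\frac{8pT}\delta\min\Bigl\{1,\frac{16a^2}{\delta^2}\Bigr\},\qquad\R\le23\sqrt{NpTa}.
\]
The rate limit gives $N\le1+2pT$. Theorem~\ref{upper} now yields the upper bound.

For the lower bound, use Appendix~\ref{appB} with a single level of amplitude $a$, in which every flip is its own block. Take $M=\lfloor1/a\rfloor$, with opening and closing ramps of $\lceil a/p\rceil$ intervals. The errors never exceed $a$. Since $p\le a\le1/2$, an epoch and the ramps that follow it take at most $8/p$ intervals, so $\lfloor pT/8\rfloor$ epochs fit in the horizon. By~\eqref{walk} and Step 5, each contributes at least $a\sqrt M/80\ge\sqrt a/120$ to the expected regret of each pair.\hfill$\square$

\end{document}
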